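# Biased Stochastic Gradient Methods: Curvature, Stability and Fast Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng and Lei (2026) proved a general stability theorem for biased stochastic gradient methods (BSGMs) on convex problems. Their bound on the squared model stability grows like $H^2/n^2$, where $H$ is the sum of the step sizes and $n$ is the sample size. They asked whether exp-concavity or the Polyak–Łojasiewicz (PL) condition can improve it. We answer both questions with a theorem that contains theirs up to a universal constant and also admits step sizes independent of the horizon. For $\alpha$-exp-concave losses in dimension $d$, the leading term drops to $dH/(\alpha n^2)$, and $d/\alpha$ can be replaced by an effective dimension of the gradients. A matching lower bound holds already for stochastic gradient descent (SGD). Under the PL condition, the growth also becomes linear in $H$ once the training error is nearly minimal. For SGD, Zeroth-order SGD and Clipped-SGD, we deduce excess risk bounds governed by the effective dimension at the optimum, with rates between $1/\sqrt n$ and $1/n$.

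## 1 Introduction

Many learning algorithms follow a biased estimate of the gradient. Zeroth-order SGD uses finite differences of function values, and Clipped-SGD shortens large gradients. When such a method passes over its data many times, a bound on the training error must be complemented by a generalization analysis.

Zeng and Lei (2026, Theorem 4.3) supplied such an analysis for general BSGMs. Consider $T$ steps of size $\eta$, batch size $m$, and convex $L$-smooth losses with gradients of size $G$. Write $H=\eta T$. Apart from smoothing terms, their theorem bounds the on-average model stability $\epsilon$ of the methods above by

$$\epsilon^2\lesssim \frac{H^2G^2}{n^2}+\frac{\eta HG^2}{mn},\qquad\text{provided that } \eta\lesssim \frac1{L\sqrt T}.\tag{1.1}$$

Here $\lesssim$ hides a universal constant. The first term in (1.1) leads to a generalization gap $HG^2/n$. Against an optimization error of order $1/H$, it cannot give a rate below $1/\sqrt n$ on noisy problems. Strong convexity removes this obstacle, but fails for the individual losses of least squares and logistic regression. On bounded domains and data, those losses are exp-concave. Zeng and Lei (2026, Remark 4.7) left open whether exp-concavity or the PL condition can improve their theorem.

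We show that both can. Our contributions are as follows.

- We prove a stability theorem for BSGMs under a weaker, one-sided condition on the estimator. It recovers the earlier theorem and allows $\eta\asymp1/L$ in the applications.
- For $\alpha$-exp-concave losses, the theorem replaces the first term of (1.1) by $HM/n^2$, where $M=\min\{HG^2,d/\alpha,n/\alpha\}$. The leading term of the time-averaged generalization gap becomes $M/n$ for $H\le n/L$. We prove that both leading terms are optimal. To our knowledge, these results are new even for SGD.
- We obtain a corresponding improvement under the PL condition.
- We derive excess risk bounds for SGD, Zeroth-order SGD and Clipped-SGD in terms of the effective dimension. The loss need not come from a linear model, and no regularizer is added.

Section 2 reviews related work and Section 3 fixes the setting. Sections 4 and 5 state the general results and their applications, which are proved in Sections 6 and 7. Section 8 concludes.

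## 2 Related Work

**Algorithmic stability.** Bousquet and Elisseeff (2002) related stability to generalization. Hardt et al. (2016) analyzed SGD through the co-coercivity of gradients. Lei and Ying (2020) introduced on-average model stability and obtained fast rates for low-noise problems. Charles and Papailiopoulos (2018) and Lei and Ying (2021) bounded the generalization gap under the PL condition. Vary et al. (2026) derived effective-dimension bounds for multi-pass preconditioned SGD, assuming unbiased gradients and either strong convexity or the PL condition.

**Biased stochastic gradient methods.** Nikolakakis et al. (2022) and Liu et al. (2024) studied the stability of zeroth-order methods. The closest work is Zeng and Lei (2026). We take two ideas from it: measuring bias against a surrogate loss, and estimating the difference of the biases of two runs. The extension to minimax problems by Zeng et al. (2026) also requires $\eta\lesssim1/(L\sqrt T)$ and has the growth in (1.1). Boudou et al. (2026) showed that non-affine operations such as clipping destroy monotonicity, so the classical nonexpansiveness argument is not available for general BSGMs.

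**Exp-concave learning.** Exp-concavity provides curvature along the gradient (Hazan et al., 2007). Rates of order $d/n$ are known for regularized or unregularized empirical risk minimization (ERM); see Koren and Levy (2015), Gonen and Shalev-Shwartz (2017), and Puchkin and Zhivotovskiy (2023). Agarwal and Gonen (2018) connected the stability of regularized linear models to ridge leverage scores. Our use of a local norm and a trace identity comes from this line of work. Those stability proofs use the optimality conditions of an empirical minimizer, which the iterates of a BSGM do not satisfy. We replace them by a bound on the contraction accumulated along the run. For least squares, capacity-dependent rates for multi-pass SGD were proved by Lin and Rosasco (2017).

## 3 Background

### 3.1 Problem Setup

Let $S=\{z_1,\dots,z_n\}$ be an i.i.d. sample and let $\mathcal W\subseteq\mathbb R^d$ be closed and convex. The loss $f(\cdot;z)$ is differentiable on $\mathbb R^d$. The empirical and population risks are

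$$F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i),\qquad F(w)=\mathbb E_z f(w;z).$$

Norms are Euclidean, $x_+=\max\{x,0\}$, and $D_h(v,w)=h(v)-h(w)-\langle\nabla h(w),v-w\rangle$. All expectations that appear are assumed finite.

**Definition 3.1** For $\alpha>0$, a function $h$ is *$\alpha$-exp-concave on $\mathcal W$* if $e^{-\alpha h}$ is concave on $\mathcal W$. We use *$0$-exp-concave* to mean convex. The function is *$L$-smooth* if $\nabla h$ is $L$-Lipschitz on $\mathbb R^d$.

Exp-concave functions are convex, and averaging preserves $\alpha$-exp-concavity. Assuming it for each loss is therefore equivalent to assuming it for $F_S$ on every dataset.

**Lemma 3.2** (Nesterov, 2018) *If $h$ is $L$-smooth, then $D_h(v,w)\le\frac L2\|v-w\|^2$ and $\|\nabla h(w)\|^2\le2L(h(w)-\inf h)$. If $h$ is also convex on $\mathbb R^d$, then*

$$\|\nabla h(v)-\nabla h(w)\|^2\le\min\big\{2LD_h(v,w),\ L\langle v-w,\nabla h(v)-\nabla h(w)\rangle\big\}.$$

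For $\Sigma\succeq0$ and $\lambda>0$, we use the following form of the *effective dimension* (Caponnetto and De Vito, 2007):

$$\mathcal N_\lambda(\Sigma)=\operatorname{tr}\big(\Sigma(\alpha\Sigma+\lambda I)^{-1}\big)\le\min\Big\{\frac{\operatorname{tr}\Sigma}{\lambda},\frac{\operatorname{rank}\Sigma}{\alpha}\Big\}.\tag{3.1}$$

The second entry of the minimum is omitted when $\alpha=0$.

### 3.2 Algorithmic Stability

Let $S'=\{z_1',\dots,z_n'\}$ be an independent copy of $S$. Form $S^{(i)}$ from $S$ by putting $z_i'$ in place of $z_i$.

**Definition 3.3** (Lei and Ying, 2020) An algorithm $\mathcal A$ is *on-average $\epsilon$-model stable* if $\frac1n\sum_i\mathbb E\|\mathcal A(S)-\mathcal A(S^{(i)})\|^2\le\epsilon^2$.

### 3.3 Biased Stochastic Gradient Method

**Definition 3.4** Fix $w_1\in\mathcal W$, step sizes $\eta_t>0$ and a batch size $m\le n$. A BSGM computes

$$w_{t+1}=\Pi_{\mathcal W}(w_t-\eta_tg_t),\qquad g_t=\frac1m\sum_{k=1}^mg(w_t;z_{j_{t,k}},\xi_{t,k}),\qquad t=1,\dots,T.$$

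The indices $j_{t,k}$ are uniform on $[n]=\{1,\dots,n\}$, and the $\xi_{t,k}$ are identically distributed auxiliary variables. All of them are independent of each other and of the data.

The unconstrained method is the case $\mathcal W=\mathbb R^d$. We include the projection $\Pi_{\mathcal W}$ because, for $\alpha>0$, only constants are $\alpha$-exp-concave on all of $\mathbb R^d$.

Let $\tilde f$ be a differentiable surrogate loss with risks $\widetilde F_S$ and $\widetilde F$. The choice $\tilde f=f$ is allowed. The *bias* is $b_t=\mathbb E_tg_t-\nabla\widetilde F_S(w_t)$, where $\mathbb E_t$ conditions on $S$, $S'$ and the randomness before step $t$. A superscript $(i)$ refers to the run on $S^{(i)}$ with the same internal randomness. We write

$$H=\sum_{t=1}^T\eta_t,\qquad\epsilon_t^2=\frac1n\sum_{i=1}^n\mathbb E\|w_t-w_t^{(i)}\|^2,\qquad\mathrm{gen}_t=\mathbb E[\widetilde F(w_t)-\widetilde F_S(w_t)].$$

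Exchanging $z_i$ and $z_i'$ exchanges the two runs and preserves the joint law. We call this fact *symmetry*.

## 4 Main Results

### 4.1 Convex and Exp-concave Problems

Define

$$\widehat\Sigma_t=\frac1n\sum_{j=1}^n\nabla\tilde f(w_t;z_j)\nabla\tilde f(w_t;z_j)^\top,\qquad G_t^2=\mathbb E\operatorname{tr}\widehat\Sigma_t,$$

$$\mathcal D_t=\frac1{n^2}\sum_{i=1}^n\sum_{j\ne i}\mathbb E\big\langle w_t-w_t^{(i)},\nabla\tilde f(w_t;z_j)-\nabla\tilde f(w_t^{(i)};z_j)\big\rangle.$$

The quantity $\mathcal D_t$ measures how strongly the shared examples pull the two runs together. The convex analysis of Zeng and Lei (2026) uses only that $\mathcal D_t\ge0$. We keep this term and use it to absorb both the second-order term of the update and the effect of the replaced example.

**Assumption 4.1** There are numbers $\Lambda,A,\rho,B_t,\beta_t\ge0$ such that, for all $t\in[T]$,

$$\frac1n\sum_{i=1}^n\mathbb E\|g_t-g_t^{(i)}\|^2\le\Lambda\mathcal D_t+A\epsilon_t^2+B_t,\tag{4.1}$$

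$$\frac1n\sum_{i=1}^n\mathbb E\langle w_t^{(i)}-w_t,b_t-b_t^{(i)}\rangle\le\rho\epsilon_t^2+\beta_t\epsilon_t.\tag{4.2}$$

**Theorem 4.2 (Stability and generalization)** *Let every $\tilde f(\cdot;z)$ be $\alpha$-exp-concave on $\mathcal W$, where $\alpha\ge0$. Let Assumption 4.1 hold, with $\eta_t\Lambda\le1$ for all $t$ and $\sum_t(2\rho\eta_t+A\eta_t^2)\le1$. Choose any $\lambda_t>0$ with $\sum_t\eta_t\lambda_t\le1$, and put*

$$N_t=\mathbb E\,\mathcal N_{\lambda_t}(\widehat\Sigma_t),\qquad\mathfrak R=\sum_{t=1}^T\Big(\frac{\eta_tN_t}{n^2}+\eta_t^2B_t+\frac{\eta_t\beta_t^2}{\lambda_t}\Big).$$

*Then*

$$\max_{t\le T+1}\epsilon_t^2+\sum_{t=1}^T\eta_t\mathcal D_t\lesssim\mathfrak R.\tag{4.3}$$

*If every $\tilde f(\cdot;z)$ is also $L$-smooth, then*

$$\frac1H\sum_{t=1}^T\eta_t\,\mathrm{gen}_t\lesssim\Big(\frac nH+L\Big)\mathfrak R.\tag{4.4}$$

The numbers $\lambda_t$ occur only in the analysis. The proof is in Section 6.1.

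**Remark 4.3 (Comparison with the existing theorem)** Conditions (4.4)–(4.6) of Zeng and Lei (2026), combined with their Lemma 6.2, give our (4.1) with $\Lambda=0$. They also give

$$\frac1n\sum_i\mathbb E\|b_t-b_t^{(i)}\|^2\le\rho^2\epsilon_t^2+\beta_t^2,$$

which implies (4.2) by the Cauchy–Schwarz inequality. By exchangeability, $\mathbb E\|w_t-w_t^{(i)}\|^2$ does not depend on $i$. In our notation, their Theorem 4.3 therefore assumes $(2A+8\rho^2T)\sum_t\eta_t^2\le1/2$ and concludes that

$$\max_{t\le T}\epsilon_t^2\le4\sum_t\eta_t^2B_t+16\Big(\sum_t\eta_t^2\Big)\sum_t\Big(\beta_t^2+\frac{4G_t^2}{n^2}\Big).$$

Their step size condition implies ours, since $H^2\le T\sum_t\eta_t^2$. Taking $\lambda_t=\eta_t/\sum_k\eta_k^2$ and using $N_t\le G_t^2/\lambda_t$ in (4.3) recovers their bound up to a universal constant.

**Remark 4.4 (What is gained)** First, all our applications have $A=0$, so no bound on $\sum_t\eta_t^2$ is required. Second, if $G_t\le G$ and $\lambda_t=1/H$, then (3.1) gives

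$$N_t\le M:=\min\{HG^2,\ d/\alpha,\ n/\alpha\}.\tag{4.5}$$

The first term of $\mathfrak R$ is then at most $HM/n^2$. At $H=n$, this is at most $d/(\alpha n)$, whereas (1.1) does not tend to zero.

Third, (4.4) is sharper in this regime than the usual conversion $\mathrm{gen}_t\le G\epsilon_t+L\epsilon_t^2/2$. That conversion would turn $HM/n^2$ into $G\sqrt{HM}/n$, while (4.4) gives $M/n$ for $H\le n/L$.

These leading terms cannot be improved, even without bias.

**Theorem 4.5 (Lower bounds)** *Let $\alpha,G,L>0$ satisfy $\alpha G^2\le L$. Fix $n,d,T$, $m\le n$ and $\eta_t=\eta\le1/(2L)$, and define $M$ by (4.5). There are a cube $\mathcal W$, a distribution and a convex $L$-smooth loss, $G$-Lipschitz and $\alpha$-exp-concave on $\mathcal W$, such that minibatch SGD with $w_1=0$ and $\tilde f=f$ satisfies*

$$\epsilon_{T+1}^2\ge\frac{HM}{64n^2},\qquad\frac1T\sum_{t=1}^T\mathrm{gen}_t\ge\frac M{256n}-\frac{3\eta G^2}m.$$

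The restriction $\alpha G^2\le L$ is natural, since a twice differentiable exp-concave function satisfies $\alpha\nabla f\nabla f^\top\preceq\nabla^2f$ in the interior of $\mathcal W$.

Suppose that $\eta G^2/m\le M/(1000n)$, which can be arranged through the batch size or the step size. Theorems 4.5 and 5.3 then show that the worst-case squared stability of SGD on this class is of order $HM/n^2$. If also $H\le n/L$, the worst-case averaged gap is of order $M/n$. In particular, unlike strong convexity, exp-concavity gives no bound on model stability that is uniform over horizons and domains.

### 4.2 Problems with the PL Condition

**Theorem 4.6** *Let the hypotheses of Theorem 4.2 hold with $\mathcal W=\mathbb R^d$ and $\alpha=0$, and let $\tilde f$ be nonnegative and $L$-smooth. Suppose that, almost surely, $\widetilde F_S$ attains its minimum and*

$$\widetilde F_S(w)-\min\widetilde F_S\le\frac1{2\nu}\|\nabla\widetilde F_S(w)\|^2\qquad\text{for all }w.$$

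*Put $\kappa=L/\nu$, $\widetilde F^*=\inf\widetilde F$ and $o_t=\mathbb E[\widetilde F_S(w_t)-\min\widetilde F_S]$. If $n\ge2\kappa$, then (4.3) and (4.4) hold with $N_t$ replaced by*

$$\min\big\{G_t^2/\lambda_t,\ \kappa(\widetilde F^*+n\,o_t)\big\}.$$

**Remark 4.7** Suppose that $G_t\le G$ for $t\le t_0$ and $o_t\le\widetilde F^*/n$ for $t>t_0$. Let $H_0=\sum_{t\le t_0}\eta_t$. Take $\lambda_t=1/(2H_0)$ up to time $t_0$ and $\lambda_t=1/(2H)$ afterwards. The first term of $\mathfrak R$ is then $O\big((H_0^2G^2+\kappa\widetilde F^*H)/n^2\big)$, which is linear in $H$. We do not claim that this is optimal.

## 5 Applications

Table 1 summarizes the stability results.

**Table 1.** Leading terms for $G$-Lipschitz, $L$-smooth, $\alpha$-exp-concave losses and $H\le n/L$. Minibatch noise, smoothing and clipping terms are left out. Zeroth-order SGD uses $K\asymp d$ directions. Our gap bounds concern the time average.

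| Reference | Methods | Step size | $\epsilon^2$ | Gap |
|---|---|---|---|---|
| Hardt et al. (2016); Lei and Ying (2020) | SGD | $\eta\lesssim1/L$ | $H^2G^2/n^2$ | $HG^2/n$ |
| Zeng and Lei (2026) | all three | $\eta\lesssim1/(L\sqrt T)$ | $H^2G^2/n^2$ | $HG^2/n$ |
| This paper, upper bound | all three | $\eta\lesssim1/L$ | $HM/n^2$ | $M/n$ |
| This paper, lower bound | SGD | $\eta\lesssim1/L$ | $HM/n^2$ | $M/n$ |

The following assumption is in force throughout Sections 5 and 7.

**Assumption 5.1** Each $f(\cdot;z)$ is convex and $L$-smooth on $\mathbb R^d$, and $\alpha$-exp-concave on $\mathcal W$ for some $\alpha\ge0$. The risk $F$ has a minimizer $w^*$ over $\mathcal W$.

We take $\eta_t=\eta$ and $\lambda_t=1/H$. The risk bounds concern $\bar w=\frac1{T-1}\sum_{t=2}^Tw_t$, with $T\ge2$. Let

$$R=\|w_1-w^*\|,\qquad\Sigma_*=\mathbb E[\nabla f(w^*;z)\nabla f(w^*;z)^\top],\qquad\sigma^2=\operatorname{tr}\Sigma_*.$$

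For nonnegative losses, $\sigma^2\le2LF(w^*)$. Each method has a noise factor $\gamma$, in terms of which we define

$$\mathcal S=\frac\eta{n^2}\sum_{t=1}^TN_t+\frac{\gamma\eta^2}n\sum_{t=1}^TG_t^2,\qquad\mathcal E=\frac{R^2}H+\frac{\mathcal N_{1/H}(\Sigma_*)}n+\gamma\eta\sigma^2.$$

For a sufficiently small universal constant $c>0$, the risk bounds require

$$\eta L(1+\gamma)\le c,\qquad LH\le cn.\tag{5.1}$$

### 5.1 Stochastic Gradient Descent

Here $g(w;z)=\nabla f(w;z)$, $\tilde f=f$ and $\gamma=1/m$.

**Lemma 5.2** *Assumption 4.1 holds with $\Lambda=2L$, $B_t=12G_t^2/(mn)$ and $A=\rho=\beta_t=0$.*

**Theorem 5.3** *If $\eta\le1/(2L)$, then $\max_t\epsilon_t^2\lesssim\mathcal S$ and $\frac1T\sum_t\mathrm{gen}_t\lesssim(n/H+L)\mathcal S$. Under (5.1), $\mathbb EF(\bar w)-F(w^*)\lesssim\mathcal E$.*

**Remark 5.4 (Rates)** Three regimes follow from the definition of $\mathcal E$.

1. If $\alpha>0$, $H\asymp n/L$ and $\gamma\eta\sigma^2\le d/(\alpha n)$, then $\mathcal E\lesssim(LR^2+d/\alpha)/n$. This is the rate known for exp-concave ERM.
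2. Let $\alpha>0$, and let the $k$-th eigenvalue of $\Sigma_*$ be $O(k^{-q})$ with $q>1$. Then $\mathcal N_{1/H}(\Sigma_*)=O(H^{1/q})$. Choosing $H\asymp n^{q/(q+1)}$ and $\gamma\eta\le1/H$ gives $\mathcal E=O(n^{-q/(q+1)})$, uniformly in $d$.
3. For any $\alpha\ge0$, choosing $H\asymp\min\{n/L,R\sqrt n/\sigma\}$ and $T\ge\gamma n$ gives $\mathcal E\lesssim LR^2/n+R\sigma/\sqrt n$. For SGD, rates of this type are known (Lei and Ying, 2020).

The dimension-free bounds do not follow from a small training error. Adapting an example of Shalev-Shwartz et al. (2010), take $f(w;z)=\sum_kz_kw_k^2$ on the unit ball, with $z$ uniform on $\{0,1\}^d$ and $d\ge2^n$. This loss is $\frac12$-exp-concave and has $\Sigma_*=0$. With probability at least $1-1/e$, some coordinate vanishes in every example. The corresponding basis vector minimizes $F_S$ and has excess risk $1/2$.

### 5.2 Zeroth-order SGD

For $\mu>0$ and independent standard Gaussian vectors $u_1,\dots,u_K$, let

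$$g(w;z,u_1,\dots,u_K)=\frac1K\sum_{l=1}^K\frac{f(w+\mu u_l;z)-f(w;z)}\mu\,u_l,\qquad\gamma=\frac{1+d/K}m.$$

The function $f_\mu(w;z)=\mathbb E_uf(w+\mu u;z)$ is convex and $L$-smooth, and the mean of $g$ is $\nabla f_\mu(w;z)$ (Nesterov and Spokoiny, 2017).

If $\alpha=0$, we follow Zeng and Lei (2026) in taking $\tilde f=f_\mu$, and we set $\chi=0$. If $\alpha>0$, we take $\tilde f=f$ and set $\chi=1$, because smoothing uses points outside the set on which $f$ is exp-concave.

**Lemma 5.5** *Let $\beta=2\chi L\mu\sqrt d$ and $\omega^2=L^2\mu^2d^3/(mK)+\beta^2$. Assumption 4.1 holds with $A=\rho=0$, $\beta_t=\beta$, $\Lambda\lesssim L(1+\gamma)$ and $B_t\lesssim\gamma G_t^2/n+\omega^2$. Moreover, $\mathbb E\|g_t-\mathbb E_tg_t\|^2\lesssim\gamma G_t^2+\omega^2$.*

**Theorem 5.6** *If $\eta L(1+\gamma)\le c$, then*

$$\max_t\epsilon_t^2\lesssim\mathcal S+L^2\mu^2\Big(\frac{\eta Hd^3}{mK}+\chi H^2d\Big).$$

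*Under (5.1),*

$$\mathbb EF(\bar w)-F(w^*)\lesssim\mathcal E+L^2\mu^2\Big(\frac{n\eta d^3}{mK}+(1+\chi n)Hd\Big).$$

**Remark 5.7** For small enough $\mu$, all three rates of Remark 5.4 hold. The larger step sizes matter even when $\alpha=0$. If $\sigma=0$, $m=1$ and $K\asymp d$, we obtain the rate $LR^2/n$ after $T\asymp n$ steps. Reaching the same $H\asymp n/L$ under the condition in (1.1) takes $T\gtrsim n^2$ steps.

### 5.3 Clipped-SGD

Let $g(w;z)=\operatorname{clip}(\nabla f(w;z))$, where $\operatorname{clip}$ is the projection onto the centered ball of radius $\tau$. Take $\tilde f=f$ and $\gamma=1/m$. We use the moment condition of Zeng and Lei (2026, Assumption 5.2): for some $p\in(1,2]$, almost surely,

$$\frac1n\sum_{j=1}^n\|\nabla f(w_t;z_j)\|^p\le G^p\qquad\text{for all }t\in[T].\tag{5.2}$$

Put $G_{t,\tau}^2=\frac1n\sum_j\mathbb E(\|\nabla f(w_t;z_j)\|-\tau)_+^2$ and $\sigma_\tau^2=\mathbb E(\|\nabla f(w^*;z)\|-\tau)_+^2$.

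**Lemma 5.8** *Under (5.2), Assumption 4.1 holds with $\Lambda=2L$, $A=0$, $B_t=12G_t^2/(mn)$, $\rho=2L(G/\tau)^p$ and $\beta_t=2G_{t,\tau}/n$.*

**Theorem 5.9** *Assume (5.2), $\eta\le1/(2L)$ and $4LH(G/\tau)^p\le1$. Then*

$$\max_t\epsilon_t^2\lesssim\mathcal S+\frac{\eta H}{n^2}\sum_{t=1}^TG_{t,\tau}^2.$$

*If (5.1) also holds, then*

$$\mathbb EF(\bar w)-F(w^*)\lesssim\mathcal E+\frac{H\sigma_\tau^2}n+HG^{2p}\tau^{2-2p}.$$

**Remark 5.10** The additional stability term involves only the part of the gradient that clipping removes. The theorem also reduces the iteration count for convex problems. Treat $L,R,G,\sigma$ as constants, and take $m=1$, $T=n$, $\eta\asymp n^{-1/2}$ and $\tau\asymp n^{1/(2p-2)}$. The excess risk is then $O(1/\sqrt n)$. Zeng and Lei (2026, Remark 5.20) use a clipping level of the same order and $T\asymp n^{p/(2p-2)}$ steps.

## 6 Proofs on General Stability Bounds

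We use the following form of Grönwall's inequality.

**Lemma 6.1** *If nonnegative sequences satisfy $x_{t+1}+y_t\le(1+c_t)x_t+q_t$, then*

$$x_{t+1}+\sum_{k\le t}y_k\le\exp\Big(\sum_{k\le t}c_k\Big)\Big(x_1+\sum_{k\le t}q_k\Big).$$

**Proof** The sequence $X_t=x_t+\sum_{k<t}y_k$ satisfies $X_{t+1}\le e^{c_t}X_t+q_t$. Iterate this inequality. ∎

The next lemma is the main tool. It bounds the effect of one example by its ridge leverage score and the curvature of the other examples. Neither of the two points needs to be a minimizer, and no bound on the gradients or the domain is needed.

**Lemma 6.2** *Let $h_1,\dots,h_n$ be $\alpha$-exp-concave on $\mathcal W$, let $v,w\in\mathcal W$ and let $\lambda>0$. Put*

$$a_j=\nabla h_j(w),\qquad\ell_i=a_i^\top\Big(\alpha\sum_{j=1}^na_ja_j^\top+n\lambda I\Big)^{-1}a_i.$$

*Then, for every $i$,*

$$\langle a_i,v-w\rangle\le\frac14\sum_{j\ne i}D_{h_j}(v,w)+\frac{n\lambda}4\|v-w\|^2+81\ell_i.$$

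**Proof** Write $x_j=\langle a_j,v-w\rangle$, $X=(\sum_{j\ne i}x_j^2)^{1/2}$ and $Q=\sum_{j\ne i}D_{h_j}(v,w)\ge0$. There is nothing to prove unless

$$Q+n\lambda\|v-w\|^2<4x_i.\tag{6.1}$$

Assume (6.1), so that $x_i>0$. We claim that

$$\alpha x_i\le1\qquad\text{and}\qquad\alpha X^2\le20Q.\tag{6.2}$$

This is trivial for $\alpha=0$. For $\alpha>0$, concavity gives $0<e^{-\alpha h_j(v)}\le e^{-\alpha h_j(w)}(1-\alpha x_j)$. Hence $\alpha x_j<1$ for all $j$, and

$$\alpha D_{h_j}(v,w)\ge-\alpha x_j-\log(1-\alpha x_j)=\int_0^{\alpha x_j}\frac{u}{1-u}\,du\ge\frac{\alpha^2x_j^2}{2(1+\alpha|x_j|)}.$$

Summing over $j\ne i$ and using $|x_j|\le X$, we obtain

$$(\alpha X)^2\le2\alpha Q(1+\alpha X)\le2\alpha Q+2(\alpha Q)^2+\tfrac12(\alpha X)^2.$$

Thus $\alpha X^2\le4Q(1+\alpha Q)$. By (6.1), $\alpha Q<4\alpha x_i<4$, which proves (6.2).

Now apply the Cauchy–Schwarz inequality in the norm of $\alpha\sum_ja_ja_j^\top+n\lambda I$, followed by (6.2) and (6.1):

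$$x_i^2\le\ell_i\big(\alpha x_i^2+\alpha X^2+n\lambda\|v-w\|^2\big)\le\ell_i(x_i+80x_i).$$

Dividing by $x_i$ gives $x_i\le81\ell_i$. ∎

### 6.1 Proofs on Convex and Exp-concave Problems

**Proof of Theorem 4.2** Both stability and generalization are controlled by

$$s_t=\frac1n\sum_{i=1}^n\mathbb E\langle\nabla\tilde f(w_t;z_i),w_t^{(i)}-w_t\rangle.$$

*Step 1: a bound on $s_t$.* Apply Lemma 6.2 with $h_j=\tilde f(\cdot;z_j)$, $w=w_t$, $v=w_t^{(i)}$ and $\lambda=\lambda_t$. The matrix in the definition of $\ell_i$ does not depend on $i$, so $\sum_i\ell_i=\mathcal N_{\lambda_t}(\widehat\Sigma_t)$.

For $j\ne i$, the divergences $D_{h_j}(w_t^{(i)},w_t)$ and $D_{h_j}(w_t,w_t^{(i)})$ have the same expectation by symmetry. Their sum is the inner product in the definition of $\mathcal D_t$. Therefore

$$\frac1n\sum_i\sum_{j\ne i}\mathbb ED_{h_j}(w_t^{(i)},w_t)=\frac n2\mathcal D_t,$$

and averaging the lemma over $i$ gives

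$$s_t\le\frac n8\mathcal D_t+\frac{n\lambda_t}4\epsilon_t^2+\frac{81N_t}n.\tag{6.3}$$

*Step 2: stability.* Separating the $i$-th example and using symmetry,

$$\frac1n\sum_i\mathbb E\big\langle w_t-w_t^{(i)},\nabla\widetilde F_S(w_t)-\nabla\widetilde F_{S^{(i)}}(w_t^{(i)})\big\rangle=\mathcal D_t-\frac2ns_t.$$

The projection is nonexpansive, so

$$\|w_{t+1}-w_{t+1}^{(i)}\|^2\le\|w_t-w_t^{(i)}-\eta_t(g_t-g_t^{(i)})\|^2.$$

Expand the square, take expectations and average over $i$. Assumption 4.1 and $\eta_t\Lambda\le1$ yield

$$\epsilon_{t+1}^2\le(1+2\rho\eta_t+A\eta_t^2)\epsilon_t^2-\eta_t\mathcal D_t+\frac{4\eta_t}ns_t+2\eta_t\beta_t\epsilon_t+\eta_t^2B_t.\tag{6.4}$$

Insert (6.3) and $2\beta_t\epsilon_t\le\lambda_t\epsilon_t^2+\beta_t^2/\lambda_t$ to get

$$\epsilon_{t+1}^2+\frac{\eta_t}2\mathcal D_t\le(1+2\rho\eta_t+A\eta_t^2+2\eta_t\lambda_t)\epsilon_t^2+\frac{324\eta_tN_t}{n^2}+\eta_t^2B_t+\frac{\eta_t\beta_t^2}{\lambda_t}.$$

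Since $\epsilon_1=0$, Lemma 6.1 gives $\epsilon_{t+1}^2+\frac12\sum_{k\le t}\eta_k\mathcal D_k\le324e^3\mathfrak R$ for every $t\le T$. This proves (4.3).

*Step 3: generalization.* The right side of (6.3) is nonnegative. Multiplying it by $\eta_t$, summing, and using (4.3) and $\sum_t\eta_t\lambda_t\le1$, we find

$$\sum_{t=1}^T\eta_t(s_t)_+\lesssim n\mathfrak R.\tag{6.5}$$

The point $w_t^{(i)}$ has the law of $w_t$ and is independent of $z_i$. Hence

$$\mathrm{gen}_t=\frac1n\sum_i\mathbb E[\tilde f(w_t^{(i)};z_i)-\tilde f(w_t;z_i)].$$

Convexity and smoothness now give

$$s_t\le\mathrm{gen}_t\le s_t+\frac L2\epsilon_t^2.\tag{6.6}$$

Together with (6.5) and (4.3), this proves (4.4). ∎

**Proof of Theorem 4.5** Put

$$r=\min\{d,n\},\qquad h=\frac{\alpha M}H=\min\Big\{\alpha G^2,\frac rH\Big\},\qquad\theta=\frac1{2\sqrt{\alpha h}}.$$

Let $z=(k,y)$ be uniform on $[r]\times\{-1,1\}$. Writing $w[k]$ for the $k$-th coordinate, define

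$$\mathcal W=[-\theta,\theta]^d,\qquad f(w;z)=\frac h2(w[k]-\theta y)^2.$$

The loss is convex and $h$-smooth, with $h\le L$. On $\mathcal W$ we have $\|\nabla f\|\le2h\theta=\sqrt{h/\alpha}\le G$. The same bound gives $\alpha\nabla f\nabla f^\top\preceq\nabla^2f$, so the loss is $\alpha$-exp-concave on $\mathcal W$.

Write $z_j=(k_j,y_j)$, and let $p_{t,k}$ be the fraction of batch $t$ with first component $k$. Before projection, the update is

$$w_{t+1}[k]=(1-\eta hp_{t,k})w_t[k]+\frac{\eta h\theta}m\sum_{l:\,k_{j_{t,l}}=k}y_{j_{t,l}}.$$

This is a convex combination of points of $[-\theta,\theta]$, so the projection is inactive. By induction,

$$w_{T+1}[k]=\theta\sum_{j:k_j=k}\pi_jy_j,\qquad\sum_{j:k_j=k}\pi_j=1-\prod_{t=1}^T(1-\eta hp_{t,k}),$$

where the weights $\pi_j\ge0$ do not depend on the labels.

Let $n_k=\#\{j:k_j=k\}$ and $x=hH/n\le r/n\le1$. Given $S$, the variables $p_{t,k}$ are independent over $t$ and have mean $n_k/n$. Also $n_k\sim\mathrm{Bin}(n,1/r)$ for $k\in[r]$. Using $1-e^{-u}\ge u/2$ on $[0,1]$ twice, we get

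$$\mathbb E\sum_{j:k_j=k}\pi_j\ge1-\mathbb Ee^{-xn_k}=1-\Big(1-\frac{1-e^{-x}}r\Big)^n\ge1-e^{-nx/(2r)}\ge\frac{nx}{4r}.$$

Summing over $k\in[r]$ gives $\frac1n\sum_j\mathbb E\pi_j\ge x/4$.

The run on $S^{(i)}$ does not depend on $y_i$. Integrating over $y_i$ first therefore gives $\mathbb E\|w_{T+1}-w_{T+1}^{(i)}\|^2\ge\theta^2\mathbb E\pi_i^2$. By Jensen's inequality,

$$\epsilon_{T+1}^2\ge\frac{\theta^2x^2}{16}=\frac{HM}{64n^2}.$$

Finally, sum (6.4) with the parameters of Lemma 5.2, and use $s_t\le\mathrm{gen}_t$:

$$\epsilon_{T+1}^2\le\frac{4\eta}n\sum_{t=1}^T\mathrm{gen}_t+\frac{12\eta HG^2}{mn}.$$

The lower bound on the gap follows by rearranging. ∎

### 6.2 Proofs on Problems with the PL Condition

**Proof of Theorem 4.6** We first prove a generalization bound of the type found by Lei and Ying (2021). We then insert it into the stability recursion.

Let $\hat w$ be the projection of $w_t$ onto the set of minimizers of $\widetilde F_S$, and put $\Gamma=\mathbb E[\widetilde F(\hat w)-\widetilde F_S(\hat w)]$. Since $\nabla\widetilde F_S(\hat w)=0$, the PL inequality for $S^{(i)}$ at $\hat w$ reads

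$$\min\widetilde F_S+\frac{\tilde f(\hat w;z_i')-\tilde f(\hat w;z_i)}n-\min\widetilde F_{S^{(i)}}\le\frac{\|\nabla\tilde f(\hat w;z_i')-\nabla\tilde f(\hat w;z_i)\|^2}{2\nu n^2}.$$

Take expectations and average over $i$. The two minima cancel. The cross term on the right is a multiple of $\mathbb E\langle\nabla\widetilde F(\hat w),\nabla\widetilde F_S(\hat w)\rangle=0$. Lemma 3.2 and nonnegativity then give

$$\Gamma\le\frac\kappa n\big(\Gamma+2\mathbb E\min\widetilde F_S\big).$$

As $n\ge2\kappa$ and $\mathbb E\min\widetilde F_S\le\widetilde F^*$, it follows that $\Gamma\le4\kappa\widetilde F^*/n$.

The PL condition implies the quadratic growth inequality $\frac\nu2\|w_t-\hat w\|^2\le\widetilde F_S(w_t)-\min\widetilde F_S$ (Karimi et al., 2016). By Lemma 3.2 and Young's inequality,

$$\widetilde F(w_t)\le\widetilde F(\hat w)+\frac{\|\nabla\widetilde F(\hat w)\|^2}{2L}+L\|w_t-\hat w\|^2\le2\widetilde F(\hat w)-\widetilde F^*+L\|w_t-\hat w\|^2.$$

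Using (6.6), we conclude that

$$s_t\le\mathrm{gen}_t\le\mathbb E\widetilde F(w_t)-\mathbb E\min\widetilde F_S\le2\Gamma+2\kappa o_t\le\frac{8\kappa(\widetilde F^*+no_t)}n.$$

Thus (6.3) holds with the stated replacement for $N_t$. The proof of Theorem 4.2 uses $N_t$ only through (6.3), so its conclusions follow. ∎

## 7 Proofs on Applications

One lemma gives all three excess risk bounds. It passes from the effective dimension along the run to the effective dimension at $w^*$. The error in doing so is measured by

$$P_t=\frac1n\sum_{j=1}^n\mathbb E\|\nabla f(w_t;z_j)-\nabla f(w^*;z_j)\|^2,\qquad\bar P=\frac1T\sum_{t=1}^TP_t.$$

**Lemma 7.1** *Assume (5.1) and the hypotheses of Theorem 4.2, with $\eta_t=\eta$ and $\lambda_t=1/H$. Suppose that $\|\nabla\tilde f-\nabla f\|\le\zeta$ everywhere and $\mathbb E\|b_t\|^2\le\zeta^2$. Suppose also that*

$$B_t\lesssim\frac{\gamma G_t^2}n+\omega^2,\qquad\mathbb E\|g_t-\mathbb E_tg_t\|^2\lesssim\gamma G_t^2+\omega^2,\qquad\beta_t^2\lesssim\beta^2+\frac{P_t}{n^2}.$$

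*Then*

$$\mathbb EF(\bar w)-F(w^*)\lesssim\mathcal E':=\mathcal E+n\eta\omega^2+nH\beta^2+(H+\eta\gamma)\zeta^2.$$

**Proof** *Step 1: the effective dimension.* For $\alpha>0$,

$$\mathcal N_\lambda(\Sigma)=\alpha^{-1}\big(d-\lambda\operatorname{tr}(\alpha\Sigma+\lambda I)^{-1}\big).$$

Hence $\mathcal N_\lambda$ is increasing and concave on positive semidefinite matrices. The same is true for $\alpha=0$, when it is linear.

Let $V$ be the empirical second moment matrix of the vectors $\nabla f(w^*;z_j)$, and let $V'$ be that of $\nabla\tilde f(w_t;z_j)-\nabla f(w^*;z_j)$. Then $\widehat\Sigma_t\preceq2V+2V'$, $\mathbb EV=\Sigma_*$ and $\mathbb E\operatorname{tr}V'\le2P_t+2\zeta^2$. Since $2\alpha(V+V')+\lambda I\succeq\alpha V+\lambda I\succeq\lambda I$,

$$\mathcal N_\lambda(\widehat\Sigma_t)\le\mathcal N_\lambda(2V+2V')\le2\mathcal N_\lambda(V)+2\operatorname{tr}V'/\lambda.$$

Taking expectations and applying Jensen's inequality, we get

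$$N_t\lesssim\mathcal N_{1/H}(\Sigma_*)+H(P_t+\zeta^2),\qquad G_t^2\lesssim\sigma^2+P_t+\zeta^2.\tag{7.1}$$

By (5.1), $H/n+\eta\gamma\le2c/L$. Therefore

$$\frac nH\mathfrak R=\frac1T\sum_t\Big(\frac{N_t}n+n\eta B_t+nH\beta_t^2\Big)\lesssim\mathcal E'+\frac{c\bar P}L.$$

Put $\Gamma_t=(s_t)_++\zeta\epsilon_t+L\epsilon_t^2$. We have $L\le n/H$ and $\zeta\epsilon_t\le H\zeta^2+\epsilon_t^2/H$. Hence (4.3) and (6.5) give

$$\frac1T\sum_{t=1}^T\Gamma_t\lesssim\frac nH\mathfrak R+H\zeta^2\lesssim\mathcal E'+\frac{c\bar P}L.\tag{7.2}$$

*Step 2: a bound on $P_t$.* Let $U_t=\mathbb E[F_S(w_t)-F_S(w^*)]+\Gamma_t$. The argument for (6.6), applied to $f$, shows that $\mathbb E[F(w_t)-F_S(w_t)]\le\Gamma_t$. Thus

$$0\le\mathbb EF(w_t)-F(w^*)\le U_t.\tag{7.3}$$

By Lemma 3.2,

$$\frac{P_t}{2L}\le\mathbb E[F_S(w_t)-F_S(w^*)]+\frac1n\sum_i\mathbb E\langle\nabla f(w^*;z_i),w^*-w_t\rangle.$$

Since $w_t^{(i)}\in\mathcal W$ is independent of $z_i$, the optimality of $w^*$ gives

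$$\mathbb E\langle\nabla f(w^*;z_i),w^*-w_t^{(i)}\rangle=\mathbb E\langle\nabla F(w^*),w^*-w_t^{(i)}\rangle\le0.$$

The last average in the bound on $P_t/(2L)$ is therefore at most

$$\frac1n\sum_i\mathbb E\langle\nabla f(w^*;z_i),w_t^{(i)}-w_t\rangle\le s_t+(\zeta+\sqrt{P_t})\epsilon_t\le\Gamma_t+\frac{P_t}{4L}.$$

It follows that $P_t\le4LU_t$. Also $P_1\le L^2R^2$. With $\bar U=\frac1T\sum_{t=2}^TU_t$ and $\eta L\le1$, we obtain

$$\bar P/L\le R^2/H+4\bar U.\tag{7.4}$$

*Step 3: optimization.* We use the standard one-step estimate for smooth stochastic optimization (see Lan, 2012). Let $e_t=g_t-\nabla F_S(w_t)$. Convexity and smoothness give

$$F_S(w_{t+1})-F_S(w^*)\le\langle g_t-e_t,w_{t+1}-w^*\rangle+\frac L2\|w_{t+1}-w_t\|^2.$$

The optimality condition of the projection gives

$$2\eta\langle g_t,w_{t+1}-w^*\rangle\le\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2-\|w_{t+1}-w_t\|^2.$$

Put $r_t=\mathbb E\|w_t-w^*\|^2$. Since $\mathbb E\|\mathbb E_te_t\|^2\le4\zeta^2$, Young's inequality yields

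$$-2\eta\langle e_t,w_{t+1}-w_t\rangle\le2\eta^2\|e_t\|^2+\tfrac12\|w_{t+1}-w_t\|^2,$$

$$-2\eta\,\mathbb E\langle e_t,w_t-w^*\rangle\le r_t/T+4\eta H\zeta^2.$$

Combining these four inequalities and using $\eta L\le1/2$, we find for $t<T$ that

$$r_{t+1}+2\eta U_{t+1}\le(1+1/T)r_t+2\eta\Gamma_{t+1}+4\eta H\zeta^2+2\eta^2\mathbb E\|e_t\|^2.$$

Here $\mathbb E\|e_t\|^2\lesssim\gamma G_t^2+\omega^2+\zeta^2$. Because $U_{t+1}\ge0$, Lemma 6.1 applies. With (7.1), (7.2) and then (7.4), it gives

$$\bar U\lesssim\mathcal E'+c\bar P/L\lesssim\mathcal E'+c\bar U.$$

The implied constants do not depend on $c\le1/2$. For small enough $c$, we conclude that $\bar U\lesssim\mathcal E'$. The lemma follows from (7.3) and the convexity of $F$. ∎

### 7.1 Stochastic Gradient Descent

**Proof of Lemma 5.2** The bias is zero, so only (4.1) needs proof. For later use, we treat $g=\psi\circ\nabla f$ for any nonexpansive map $\psi$.

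Let $\Delta_{ij}=g(w_t;z_j)-g(w_t^{(i)};z_j^{(i)})$, where $z_j^{(i)}$ is the $j$-th element of $S^{(i)}$. Lemma 3.2 and symmetry give

$$\frac1{n^2}\sum_i\sum_{j\ne i}\mathbb E\|\Delta_{ij}\|^2\le L\mathcal D_t,\qquad\frac1n\sum_i\mathbb E\|\Delta_{ii}\|^2\le4G_t^2.\tag{7.5}$$

Since the batch indices are independent,

$$\begin{aligned}\mathbb E_t\|g_t-g_t^{(i)}\|^2&=\frac1{mn}\sum_j\|\Delta_{ij}\|^2+\Big(1-\frac1m\Big)\Big\|\frac1n\sum_j\Delta_{ij}\Big\|^2\\&\le\frac2n\sum_{j\ne i}\|\Delta_{ij}\|^2+\Big(\frac1{mn}+\frac2{n^2}\Big)\|\Delta_{ii}\|^2.\end{aligned}$$

Averaging over $i$ and using $m\le n$, we obtain

$$\frac1n\sum_i\mathbb E\|g_t-g_t^{(i)}\|^2\le2L\mathcal D_t+\frac{12G_t^2}{mn}.\tag{7.6}$$

This is (4.1). ∎

**Proof of Theorem 5.3** Lemma 5.2 gives $\mathfrak R\lesssim\mathcal S$, so the first two claims follow from Theorem 4.2. Since $\mathbb E\|g_t-\mathbb E_tg_t\|^2\le G_t^2/m$, Lemma 7.1 applies with $\zeta=\omega=\beta=0$. ∎

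### 7.2 Zeroth-order SGD

**Proof of Lemma 5.5** Let $\zeta=L\mu\sqrt d$. Smoothness gives $\|\nabla f_\mu-\nabla f\|\le L\mu\mathbb E\|u\|\le\zeta$. Hence $\|b_t\|\le\chi\zeta$, and (4.2) holds with $\rho=0$ and $\beta_t=2\chi\zeta=\beta$.

For either surrogate, the estimator from a single direction can be written as

$$\frac{f(w+\mu u;z)-f(w;z)}\mu\,u=uu^\top\nabla\tilde f(w;z)+\varrho,\qquad\|\varrho\|\le\frac{L\mu}2\|u\|^3+\zeta\|u\|^2.$$

Gaussian moments give $\mathbb E\|\varrho\|^2\lesssim L^2\mu^2d^3$, and $\mathbb E\|uu^\top v\|^2=(d+2)\|v\|^2$ for fixed $v$.

Condition on the data, the past and the indices of batch $t$. Then $g_t-g_t^{(i)}$ is an average of $mK$ independent vectors. Bound the variance of each by its second moment, and apply (7.5) to the gradients of $\tilde f$. The expected conditional variance, averaged over $i$, is at most a universal constant times

$$\frac{d(L\mathcal D_t+G_t^2/n)+L^2\mu^2d^3}{mK}.$$

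The conditional mean is within distance $\beta$ of the difference of the minibatch gradients of $\tilde f$. By (7.6) for $\tilde f$, its averaged second moment is at most $4L\mathcal D_t+24G_t^2/(mn)+2\beta^2$. Adding the two contributions proves (4.1).

For $g_t$ alone, the variance due to the directions is $O\big((dG_t^2+L^2\mu^2d^3)/(mK)\big)$ by the same decomposition. The variance due to the indices is $O\big((G_t^2+\beta^2)/m\big)$. Their sum is $O(\gamma G_t^2+\omega^2)$. ∎

**Proof of Theorem 5.6** For small $c$ we have $\eta\Lambda\le1$. Theorem 4.2 and Lemma 5.5 give $\max_t\epsilon_t^2\lesssim\mathcal S+\eta H\omega^2+H^2\beta^2$, which implies the first claim because $\eta\le H$. For the second, apply Lemma 7.1 with $\zeta=L\mu\sqrt d$, and use $\eta\gamma d\le Hd+n\eta d^3/(mK)$. ∎

### 7.3 Clipped-SGD

**Proof of Lemma 5.8** A projection onto a closed convex set is firmly nonexpansive. Thus both $\operatorname{clip}$ and $\phi(v)=\operatorname{clip}(v)-v$ are nonexpansive, and (7.6) proves (4.1).

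We have $\|\phi(v)\|=(\|v\|-\tau)_+$ and $b_t=\frac1n\sum_j\phi(\nabla f(w_t;z_j))$. By symmetry, (5.2) holds for both runs. By Markov's inequality, at most $2n(G/\tau)^p$ indices $j$ have a gradient of norm above $\tau$ in either run. Each such $j\ne i$ contributes at most $L\|w_t-w_t^{(i)}\|/n$ to $\|b_t-b_t^{(i)}\|$, and every other $j\ne i$ contributes zero. Hence

$$\|b_t-b_t^{(i)}\|\le\rho\|w_t-w_t^{(i)}\|+\frac{\|\phi(\nabla f(w_t;z_i))\|+\|\phi(\nabla f(w_t^{(i)};z_i'))\|}n.$$

Multiply by $\|w_t-w_t^{(i)}\|$, take expectations and average over $i$. The Cauchy–Schwarz inequality and symmetry give (4.2). ∎

**Proof of Theorem 5.9** The hypotheses give $\eta\Lambda\le1$ and $2\rho H\le1$, so Theorem 4.2 yields the stability bound.

For the risk bound, (5.2) and $(x-\tau)_+\le x^p\tau^{1-p}$ give $\|b_t\|\le G^p\tau^{1-p}$. Clipping does not increase norms, so $\mathbb E\|g_t-\mathbb E_tg_t\|^2\le G_t^2/m$. Since $\phi$ is nonexpansive, $G_{t,\tau}^2\le2\sigma_\tau^2+2P_t$. Lemma 7.1 now applies with $\zeta=G^p\tau^{1-p}$, $\omega=0$ and $\beta=\sigma_\tau/n$. The claim follows because $\eta\gamma\le H$. ∎

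## 8 Conclusions

Keeping track of the contraction produced by the shared examples strengthens the stability theory of BSGMs in two ways. It permits step sizes independent of the horizon, and it turns exp-concavity into a bound in terms of the effective dimension. The resulting leading terms are optimal in the worst case. The same recursion gives an improvement under the PL condition.

Several questions remain. We have not shown that the minibatch noise term or the PL bound is optimal. Our generalization and risk bounds hold in expectation and concern time averages, so high-probability and last-iterate versions are open. We have also not treated Clipped-SGD under a central moment condition.
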